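# Inference Bands for Residual Autocorrelations: A Short Proof by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassler, Pohle and Zahn base simultaneous inference bands on the limiting normality of least squares residual autocorrelations. They prove this limit separately for static, dynamic and cointegrating regressions, relying on substantial earlier results for the last two. We derive all three cases from one application of the Cauchy–Schwarz inequality. The proof needs no limit distribution of the estimated coefficients, no stochastic integrals and no case distinction for drifts. It also shows that their covariance formula for dynamic regressions can fail under conditional heteroskedasticity: in an example, a nominal 10% band has an asymptotic size of 46%. We prove the correct formula under their assumption. It agrees with theirs under conditional homoskedasticity, and its sample analogue is always positive semidefinite.

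*Keywords:* Autocorrelogram, cointegration, orthogonal projection, regression residuals.

## 1 Introduction

After fitting a time series regression, one usually plots the autocorrelations of the residuals. Since the plot is read at many lags at once, it calls for a band with joint coverage. Hassler, Pohle and Zahn (2025), henceforth HPZ, construct such bands using the sup-t and Bonferroni principles; see Montiel Olea and Plagborg-Møller (2019) for these principles and Hosking and Ravishanker (1993) for earlier simultaneous bands for ARMA residuals. The main theoretical result of HPZ is the normal limit of the residual autocorrelations (their Propositions 1, 2 and B.1), together with the resulting coverage statement (their Corollary 3).

Their proof has three separate parts. First, for stationary exogenous regressors, they expand the residual autocovariances in the estimation error of the slope. Second, for dynamic regressions, they quote the joint limit theory of Cumby and Huizinga (1992). Third, under cointegration, they invoke convergence to stochastic integrals from Park and Phillips (1988). This part splits again into the cases of no drift, one regressor with drift and several regressors with drift.

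In this paper, we replace the three parts by one deterministic inequality. It bounds the error in approximating a residual autocovariance by the lengths of two orthogonal projections. With stationary regressors, the ergodic theorem controls these lengths, and static and dynamic regressions are handled together. With integrated regressors, a crude second moment bound suffices. Moreover, projections only get longer when the space is enlarged, so adding a time trend to that space disposes of all drift cases at once.

The ingredients have precedents. Treating residual autocovariances as quadratic forms goes back at least to Durbin and Watson (1950). Partialling the regressors out of the lagged errors, and the associated variance estimator, are due to Wooldridge (1990, 1991), whose work is closest to our treatment of the dynamic case. The resulting first-order expansion is also known from Cumby and Huizinga (1992), Francq, Roy and Zakoïan (2005) and Hill and Motegi (2020), who linearise in the estimator. Self-normalised sums, which is what our projection lengths are, are used for nonstationary regressors by Lai and Wei (1982) and Nielsen (2006). Residual diagnostics under cointegration are studied by Wooldridge (1999) and Brüggemann, Lütkepohl and Saikkonen (2006). Our moment bound uses the dyadic splitting familiar from the Rademacher–Menshov inequality. Our contribution is the common short proof, not the form of the limit.

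Two statements of HPZ cannot be proved exactly as printed. Their Proposition 2 has an incorrect cross term in the covariance matrix. We prove the corrected statement, which contains the printed one whenever that is true. Their Proposition 1 omits a rate condition that its proof uses, and we state a weaker version of this condition explicitly. Counterexamples show that neither amendment can be dropped.

Section 2 passes from a normal limit to inference bands. Section 3 states the results for residuals, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix, with the main argument in Sections A.2 and A.3.

## 2 Inference Bands from a Normal Limit

Throughout, the number of lags $H$ is fixed, $0<\alpha<1$, and limits are taken as $T\to\infty$. We write $\|\cdot\|$ for the Euclidean norm, $z_p$ for the standard normal $p$-quantile and MDS for martingale difference sequence. Besides the ergodic theorem and the continuous mapping theorem, we use two classical facts.

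* **MDS central limit theorem** (Billingsley, 1961, with the Cramér–Wold device). If $\{m_t\}$ is a strictly stationary, ergodic, square integrable vector MDS, then $T^{-1/2}\sum_{t=1}^T m_t\overset{d}{\to}\mathcal N(0,E[m_tm_t'])$.
* **Šidák's (1967) inequality.** A centred Gaussian vector $V$ satisfies $P(\max_h|V_h|\le c)\ge\prod_hP(|V_h|\le c)$ for $c>0$.

The second fact is not used for the limit theorems. As in HPZ, it serves to compare critical values.

Suppose that
$$\sqrt T(\hat\theta-\theta)\overset{d}{\to}V\sim\mathcal N_H(0,\Sigma),\qquad \sigma_{hh}>0\ \text{ for all }h,\qquad \hat\Sigma\overset{p}{\to}\Sigma. \tag{1}$$
Let $q(\Sigma)$ be the $(1-\alpha)$-quantile of $\max_h|V_h|/\sqrt{\sigma_{hh}}$, so that $q(I_H)=z_{(1+(1-\alpha)^{1/H})/2}$. A band with factor $c$ has half-width $c\sqrt{\hat\sigma_{hh}/T}$ at lag $h$. A confidence band is centred at $\hat\theta$, and a significance band at the null value of $\theta$. The first misses $\theta$, and the second rejects a true null, exactly when
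$$M_T:=\max_h\sqrt T\,|\hat\theta_h-\theta_h|/\sqrt{\hat\sigma_{hh}}>c .$$

**Lemma 1.** *Assume (1).*

*(i) If $\hat\Sigma$ is positive semidefinite, the sup-t band is exact: $P(M_T>q(\hat\Sigma))\to\alpha$.*

*(ii) For the Bonferroni factor $c=z_{1-\alpha/(2H)}$ and the Šidák factor $c=q(I_H)$, we have $\lim P(M_T>c)\le\alpha$.*

*Both claims remain true if $T-H$ replaces $T$ in the half-widths.*

For observed series, HPZ assume the normal limit, and Lemma 1 gives the coverage of their bands. For residuals, the limit has to be proved.

## 3 Regression Residuals

Let $\hat e_t$ be the least squares (LS) residuals from
$$y_t=a+x_t'\beta+e_t,\qquad t=1,\dots,T. \tag{2}$$
The errors are always strictly stationary and ergodic, with mean zero and variance $\sigma_e^2\in(0,\infty)$. Collect the demeaned errors $u_t:=e_t-\bar e$ in $u\in\mathbb R^T$. Let $\Pi$ be the orthogonal projection onto the span of the regressors, including the constant, so that $\hat e=u-\Pi u$. With the shift $L(v_1,\dots,v_T)':=(0,v_1,\dots,v_{T-1})'$, the sample autocovariances are
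$$\hat\gamma_e(h)=u'L^hu/T,\qquad \hat\gamma_{\hat e}(h)=\hat e'L^h\hat e/T .$$
Dividing by their values at $h=0$ gives the autocorrelations. For lags $1,\dots,H$, we stack them in $\hat\rho_e$ and $\hat\rho_{\hat e}$, with population counterpart $\rho_e$. Finally, let $s_h:=L^hu+(L')^hu$.

**Lemma 2.** *For every $h\ge0$ and every $v$ in the span of the regressors,*
$$\big|\,T\hat\gamma_{\hat e}(h)-T\hat\gamma_e(h)+u'v\,\big|\ \le\ \|\Pi u\|\,\big(\|\Pi u\|+\|\Pi(s_h-v)\|\big). \tag{3}$$

For static regressions we shall take $v=0$. For dynamic regressions, $v$ will be the population regression of the lagged error on the regressors.

### 3.1 Static Regressions

We allow for stationary or integrated regressors.

**Assumption 1 (Exogeneity).** *The process $\{(e_t,x_t')'\}$ is strictly stationary and ergodic, $x_t$ has mean $\mu_x$ and a finite positive definite covariance matrix $\Sigma_x$, and $E[x_te_{t-j}]=0$ for all $j\in\mathbb Z$. Moreover,*
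$$\sum_{t=1}^T(x_t-\bar x)e_t=O_p(\sqrt T). \tag{4}$$

**Assumption 2 (Cointegration).** *We have $x_t=\delta t+\xi_t$, where $\delta=0$ is allowed. The process $\{(e_t,\Delta\xi_t')'\}$ is strictly stationary, and its partial sums of length $n$ have second moments $O(n)$. Further, $T^{-1/2}\xi_{\lfloor\tau T\rfloor}$, $\tau\in[0,1]$, converges weakly to a Brownian motion $B_x$ with positive definite covariance matrix $\Omega_x$. Regression (2) may also contain a linear trend.*

Both assumptions follow from the conditions under which HPZ argue. Their Assumption 3 gives $\sum_t(x_t-\mu_x)e_t=O_p(\sqrt T)$. Their Appendix A.2 also uses that $\bar e$ and $\bar x-\mu_x$ are $O_p(T^{-1/2})$, and either rate then yields (4). For white noise errors the rate of $\bar e$ is automatic. The $O(n)$ bound follows from the finite long-run covariance matrix imposed at the start of their Appendix B.2.

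**Proposition 1.** *Under Assumption 1 or 2, $\sqrt T(\hat\rho_{\hat e}-\hat\rho_e)\overset{p}{\to}0$. Hence, if $\sqrt T(\hat\rho_e-\rho_e)\overset{d}{\to}\mathcal N_H(0,B^*)$, then $\sqrt T(\hat\rho_{\hat e}-\rho_e)$ has the same limit.*

### 3.2 Dynamic Regressions

Next, $x_t$ may contain lags of $y_t$. Let $\mathcal I_t:=\sigma(e_s,x_{s+1}:s\le t)$. The following is implied by Assumption 4 of HPZ.

**Assumption 3 (Predetermined regressors).** *The process $\{(e_t,x_t')'\}$ is strictly stationary and ergodic with finite fourth moments, $\Sigma_x$ is positive definite, and $E[e_t\mid\mathcal I_{t-1}]=0$.*

Define the vector of lagged errors, its covariance with the regressors and its population regression residual by
$$\ell_t:=(e_{t-1},\dots,e_{t-H})',\qquad\Gamma:=E[\ell_tx_t'],\qquad r_t:=\ell_t-\Gamma\Sigma_x^{-1}(x_t-\mu_x).$$

**Proposition 2.** *Under Assumption 3,*
$$\sqrt T\hat\rho_{\hat e}\overset{d}{\to}\mathcal N_H(0,\Sigma_\rho),\qquad\Sigma_\rho:=E[e_t^2r_tr_t']/\sigma_e^4. \tag{5}$$
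*If in addition $E[e_t^2\mid\mathcal I_{t-1}]=\sigma_e^2$, then*
$$\Sigma_\rho=E[r_tr_t']/\sigma_e^2=I_H-\Gamma\Sigma_x^{-1}\Gamma'/\sigma_e^2. \tag{6}$$

Formula (6) is that of HPZ. To compare (5) with their heteroskedastic formula, put
$$B^{MDS}:=\frac{E[e_t^2\ell_t\ell_t']}{\sigma_e^4},\qquad\Psi:=\frac{E[e_t^2\ell_t(x_t-\mu_x)']}{\sigma_e^2},\qquad\Sigma_{xe}:=E[e_t^2(x_t-\mu_x)(x_t-\mu_x)'].$$
Multiplying out gives
$$\Sigma_\rho=B^{MDS}-\frac{\Psi\Sigma_x^{-1}\Gamma'+\Gamma\Sigma_x^{-1}\Psi'}{\sigma_e^2}+\frac{\Gamma\Sigma_x^{-1}\Sigma_{xe}\Sigma_x^{-1}\Gamma'}{\sigma_e^4}. \tag{7}$$
HPZ have $\Gamma$ in place of $\Psi$. The substitution occurs in their Appendix A.3, where the result of Cumby and Huizinga is translated into their notation. Their formula is therefore correct if and only if $(\Psi-\Gamma)\Sigma_x^{-1}\Gamma'$ is skew-symmetric. This holds under conditional homoskedasticity or when $\Gamma=0$, but not in general.

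For estimation we follow Wooldridge (1991). Regress $(\hat e_{t-1},\dots,\hat e_{t-H})'$ on a constant and $x_t$, with presample residuals set to zero, and call the residual vector $\hat r_t$. The sample analogues of (5) and (6) are
$$\hat\Sigma_\rho^{het}:=\frac{\sum_t\hat e_t^2\hat r_t\hat r_t'}{T\hat\gamma_{\hat e}(0)^2},\qquad\hat\Sigma_\rho^{hom}:=\frac{\sum_t\hat r_t\hat r_t'}{T\hat\gamma_{\hat e}(0)}. \tag{8}$$
Both are positive semidefinite in every sample. This is all that Lemma 1 requires, so the shrinkage algorithm of HPZ is not needed.

### 3.3 Inference Bands for the Error Autocorrelations

Combining the propositions with Lemma 1 gives Corollary 3 of HPZ, with the covariance matrix in its part (iv) corrected.

**Corollary 1.**

*(i) Let Assumption 1 or 2 hold, and let $\sqrt T(\hat\rho_e-\rho_e)\overset{d}{\to}\mathcal N_H(0,B^*)$, where $B^*$ has a positive diagonal. Then the conclusions of Lemma 1 hold for $\hat\rho_{\hat e}$ and any consistent estimator of $B^*$. The normal limit holds with $B^*=I_H$ for iid errors, and with $B^*=B^{MDS}$ for MDS errors if that matrix is finite.*

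*(ii) Let Assumption 3 hold, and let $\Sigma_\rho$ have a positive diagonal. Then the conclusions of Lemma 1 hold for $\hat\rho_{\hat e}$, with $\theta=0$ and any consistent estimator of $\Sigma_\rho$. The estimator $\hat\Sigma_\rho^{het}$ is consistent, and so is $\hat\Sigma_\rho^{hom}$ under conditional homoskedasticity.*

*(iii) Under Assumption 3 and conditional homoskedasticity, the uncorrected band $\pm q(I_H)/\sqrt T$ has asymptotic size at most $\alpha$.*

A positive diagonal is weaker than the positive definiteness required in the coverage lemma of HPZ.

## 4 Theoretical Examples

The following examples, both with $H=1$, justify the two amendments. They are not used in any proof.

### 4.1 The Cross Term Matters

Let $\eta_t$ be iid, equal to $0$ with probability $1/2$ and to $\pm\sqrt2$ with probability $1/4$ each. Set
$$e_t=\eta_t\sqrt{(4-\eta_{t-1}^2)/3},\qquad y_t=\phi y_{t-1}+e_t,\qquad\phi=1/\sqrt2,$$
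and take $x_t=y_{t-1}=\sum_{j\ge1}\phi^{j-1}e_{t-j}$. The errors form a bounded, 1-dependent MDS with $\sigma_e^2=1$.

Since $E[\eta_t^4]=2$, the moment $E[e_t^2e_{t-j}^2]$ equals $2/3$ for $j=1$. It equals $1$ for $j\ge2$. By sign symmetry, $E[e_t^2e_{t-i}e_{t-j}]=0$ for distinct $i,j\ge1$. Hence
$$\Sigma_x=2,\qquad\Gamma=1,\qquad B^{MDS}=\Psi=\tfrac23,\qquad\Sigma_{xe}=\tfrac53,$$
and Assumption 4 of HPZ holds. The limiting variance (7) is $\frac23-\frac23+\frac5{12}=\frac5{12}$, whereas their formula gives $\frac23-1+\frac5{12}=\frac1{12}$. A 10% significance band based on a consistent estimator of the latter value rejects with limiting probability $2\Phi(-z_{0.95}/\sqrt5)\approx0.46$, where $\Phi$ is the standard normal distribution function.

### 4.2 Condition (4) Cannot Be Dropped

Let $\{f_t\}$, $\{g_t\}$ and $\{\varepsilon_t\}$ be independent centred stationary Gaussian sequences with autocovariances $(1+|k|)^{-1/10}$, $(1+|k|)^{-2/3}$ and $1\{k=0\}$. Mark either all even or all odd dates by an independent fair coin. Put
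$$(e_t,x_t)=\begin{cases}(\varepsilon_t,\ f_t(1+g_{t-1}))&\text{at marked dates,}\\(g_t,\ 0)&\text{otherwise.}\end{cases}$$
This process is stationary, and it is ergodic because the Gaussian sequences are mixing. The regressor is exogenous, with $\mu_x=0$ and $\Sigma_x=1$. Given the coin, $\bar e$ and $A:=T^{-1}\sum_{t\text{ marked}}f_t$ are Gaussian, with standard deviations of exact order $T^{-1/3}$ and $T^{-1/20}$.

Up to end terms, $\sum_tx_te_t$ and $\sum_te_te_{t-1}$ are sums of the $\varepsilon_t$ with stationary ergodic weights independent of $\{\varepsilon_t\}$. Both obey the MDS central limit theorem. Since also $\bar e^2=o_p(T^{-1/2})$ and the autocovariances of $g_t$ are square summable, Assumption 3 of HPZ holds as printed, with $\rho_e(1)=0$.

Polynomials in $(g_{t-1},g_{t+1})$ have autocovariances $O(k^{-2/3})$. Replacing them by their means therefore gives
$$\bar x=A+O_p(T^{-1/3}),\qquad T^{-1}\sum_t(x_t-\bar x)s_{1,t}=\kappa A+O_p(T^{-1/3}),\qquad\kappa:=1+3^{-2/3}.$$
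Thus $\hat\beta-\beta=-A\bar e\,(1+o_p(1))$. As $(\Pi u)_t=(\hat\beta-\beta)(x_t-\bar x)$, identity (A.1) with $v=0$ yields
$$\hat\gamma_{\hat e}(1)-\hat\gamma_e(1)=\kappa A^2\bar e\,(1+o_p(1)).$$
This is of exact order $T^{-13/30}$, so $\sqrt T|\hat\rho_{\hat e}(1)|$ diverges in probability.

## 5 Conclusion

One projection inequality yields the limit of residual autocorrelations for static, dynamic and cointegrating regressions, and with it the coverage of simultaneous bands. In practice, the one band of HPZ that has to be changed is the heteroskedasticity-robust band for dynamic regressions, which should be based on (5) and (8). We have not revisited their supplementary corollaries on detrended stationary regressions, trend-stationary regressors and two-step error-correction models.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

By (1), $M_T\overset{d}{\to}M:=\max_h|(\Sigma^{1/2}Z)_h|/\sqrt{\sigma_{hh}}$ with $Z\sim\mathcal N_H(0,I_H)$. Using $T-H$ does not change this limit.

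As a maximum of absolute standard normal variables, $M$ has no atoms. As a continuous function of $Z$ with range $[0,\infty)$, it charges every open subinterval of that range. Its quantiles are therefore unique. Since $M$ is continuous in $\Sigma$ for each $Z$, so is $q(\Sigma)$. Hence $q(\hat\Sigma)\overset{p}{\to}q(\Sigma)$, which proves (i).

For (ii), $P(M>c)\le\alpha$ follows from the union bound for the first factor and from Šidák's inequality for the second. ∎

### A.2 Proof of Lemma 2

Put $p:=\Pi u$. Since $\hat e=u-p$ and $u'v=p'v$,
$$\hat e'L^h\hat e-u'L^hu+u'v=p'L^hp-p'\Pi(s_h-v). \tag{A.1}$$
Now apply the Cauchy–Schwarz inequality and $\|L^hp\|\le\|p\|$. ∎

### A.3 Proof of Propositions 1 and 2

**Notation**

In each case we choose a matrix $W$, with rows $w_t'$, whose column space contains the regressors and for which $W'W/T$ converges in distribution to an almost surely positive definite matrix. Projecting onto the larger space can only increase length. So, with probability tending to one, for all $d\in\mathbb R^T$,
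$$\|\Pi d\|\le\big(d'W(W'W)^{-1}W'd\big)^{1/2}\le O_p(T^{-1/2})\,\|W'd\|. \tag{A.2}$$
The ergodic theorem gives $\hat\gamma_e(0)\overset{p}{\to}\sigma_e^2>0$. For Proposition 1 it thus suffices to show that $\hat\gamma_{\hat e}(h)-\hat\gamma_e(h)=o_p(T^{-1/2})$ for $0\le h\le H$.

**Under Assumption 1 or 3**

Because of the intercept, we may assume $\mu_x=0$. Take $w_t=(1,x_t')'$, so that $W'W/T\to\operatorname{diag}(1,\Sigma_x)$. Condition (4) holds under Assumption 3 as well, since $e_t$ and $x_te_t$ are then square integrable MDS. It says that $W'u=O_p(\sqrt T)$, and so $\|\Pi u\|=O_p(1)$.

Choose
$$v_t:=b_h'x_t,\qquad b_h:=\Sigma_x^{-1}E[x_t(e_{t-h}+e_{t+h})].$$
By the ergodic theorem, $W'(s_h-v)/T\to E[w_t(e_{t-h}+e_{t+h}-b_h'x_t)]=0$, and so $\|\Pi(s_h-v)\|=o_p(\sqrt T)$. Lemma 2 gives
$$\hat\gamma_{\hat e}(h)=\hat\gamma_e(h)-\frac1T\sum_{t=1}^Tu_t\,b_h'x_t+o_p(T^{-1/2}). \tag{A.3}$$

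Under Assumption 1, every $b_h$ vanishes, which proves Proposition 1 in this case.

Under Assumption 3, $E[x_te_{t+h}]=0$ for $h\ge0$. Thus $b_0=0$, and for $1\le h\le H$ the $h$th entry of $r_t$ is $e_{t-h}-b_h'x_t$. Undoing the demeaning in (A.3) costs $\bar e\cdot o_p(1)=o_p(T^{-1/2})$, and adding the $h$ initial products $e_te_{t-h}$ costs $O_p(T^{-1})$. Hence $\hat\gamma_{\hat e}(0)\overset{p}{\to}\sigma_e^2$ and
$$\sqrt T\big(\hat\gamma_{\hat e}(1),\dots,\hat\gamma_{\hat e}(H)\big)'=\frac1{\sqrt T}\sum_{t=1}^Te_tr_t+o_p(1).$$
Since $r_t$ is $\mathcal I_{t-1}$-measurable, $\{e_tr_t\}$ is a stationary, ergodic, square integrable MDS. The central limit theorem gives (5). Under conditional homoskedasticity, conditioning on $\mathcal I_{t-1}$ and using $E[\ell_t\ell_t']=\sigma_e^2I_H$ gives (6).

**Under Assumption 2**

Whatever the drift, and whether or not a trend is fitted, take
$$w_t=\big(1,\ t/T,\ (\xi_t-\xi_0)'/\sqrt T\big)'.$$
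By the continuous mapping theorem, $W'W/T$ converges in distribution to the Gram matrix in $L^2[0,1]$ of $1$, $\tau$ and the components of $B_x(\tau)$. This matrix is almost surely positive definite. Indeed, $B_x$ has quadratic variation matrix $\Omega_x$, so no nonzero combination of its components is affine.

Let $C$ denote a generic constant. By assumption, for $s,t\in\{1,\dots,T\}$ and every integer interval $J$,
$$E\|w_t\|^2\le C,\qquad E\|w_t-w_s\|^2\le C|t-s|/T,\qquad E\Big(\sum_{t\in J}e_t\Big)^2\le C|J|. \tag{A.4}$$
Fix $j\in\mathbb Z$. For an interval $J\subset\{1,\dots,T\}$, put $D(J):=\sum_{t\in J}(w_t-w_{\min J})e_{t+j}$. Splitting $J$ into consecutive halves $J_1$ and $J_2$, whose lengths differ by at most one, gives
$$D(J)=D(J_1)+D(J_2)+(w_{\min J_2}-w_{\min J_1})\sum_{t\in J_2}e_{t+j}.$$
By (A.4) and the Cauchy–Schwarz inequality, the last term has expected norm at most $C|J|/\sqrt T$.

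Now keep halving. The intervals split in any one round are disjoint, so each round contributes at most $C\sqrt T$. After $\lceil\log_2T\rceil$ rounds only singletons remain, and on these $D$ vanishes. Hence $E\|D(J)\|=O(\sqrt T\log T)$.

By (A.4) again, $w_{\min J}\sum_{t\in J}e_{t+j}$ and $\bar e\sum_{t\in J}w_t$ are $O_p(\sqrt T)$. Therefore
$$\sum_{t\in J}w_t(e_{t+j}-\bar e)=O_p(\sqrt T\log T).$$
The vector $W'u$ is one sum of this form, and $W's_h$ consists of two. By (A.2), $\|\Pi u\|$ and $\|\Pi s_h\|$ are $O_p(\log T)$. Lemma 2 with $v=0$ yields
$$\hat\gamma_{\hat e}(h)-\hat\gamma_e(h)=O_p\big(T^{-1}\log^2T\big)=o_p(T^{-1/2}).\qquad∎$$

### A.4 Proof of Corollary 1

The coverage claims in (i) and (ii) follow from Lemma 1 and Propositions 1 and 2. For MDS errors, $\bar e=O_p(T^{-1/2})$, so the central limit theorem for $\{e_t\ell_t\}$ gives $B^*=B^{MDS}$. For iid errors this matrix is $I_H$.

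For the consistency of (8), note first that the LS coefficients in (2) are consistent by the ergodic theorem. For $t>H$, the residuals $\hat e_t,\dots,\hat e_{t-H}$ are thus linear forms in the stationary vector
$$(1,e_t,\dots,e_{t-H},x_t',\dots,x_{t-H}')',$$
with coefficients that do not depend on $t$ and converge to those of $e_t,\dots,e_{t-H}$. The sample moments of this vector converge up to order four. The second moments show that $\hat r_t$ is again such a linear form, with coefficients converging to those of $r_t$. The moments up to order four then give $\hat\Sigma_\rho^{het}\overset{p}{\to}E[e_t^2r_tr_t']/\sigma_e^4$ and $\hat\Sigma_\rho^{hom}\overset{p}{\to}E[r_tr_t']/\sigma_e^2$. The first $H$ summands contribute only $O_p(T^{-1})$.

For (iii), let $V\sim\mathcal N_H(0,\Sigma_\rho)$ and $c=q(I_H)$. By (6), each $V_h$ has variance at most one, so $P(|V_h|\le c)\ge(1-\alpha)^{1/H}$. Šidák's inequality gives $P(\max_h|V_h|\le c)\ge1-\alpha$. Since this maximum has no atom at $c$, the claim follows from (5). ∎
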